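\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lq}{\mathcal{L}}
\newcommand{\Rem}{\mathsf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hyp}[1]{\textup{(\textbf{#1})}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Necessary and sufficient verification for jump processes]{Smooth supersolutions and necessary and sufficient verification for discounted control of jump processes}
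\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give necessary and sufficient verification conditions for the infinite horizon problem of controlling the drift, volatility and jump measure of a semimartingale. The running cost is continuous, nonnegative and of polynomial growth for at least one action. The discount rate is continuous, bounded and bounded away from zero. The action set can be any open set of L\'evy triplets with finite moments of the corresponding order: it need not be bounded, convex or uniformly elliptic. We prove that the value function is a limit from above of $C^\infty$ strict supersolutions of the Hamilton--Jacobi--Bellman equation, and that it satisfies the uniform integrability and transversality conditions along every policy of finite cost. For action sets that are not open, it suffices that one action has paths of unbounded variation, and that either the drift can be perturbed or the data satisfy a uniform continuity condition. The approximation can fail when the noise is compound Poisson.
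\end{abstract}

\keywords{Verification theorem, semimartingale characteristics, smooth supersolutions, Perron's method}
\maketitle

\section{Introduction}

In the martingale formulation of Hern\'andez-Hern\'andez, Jacka and Mijatovi\'c \cite{HJM}, a controller may choose the jump measure of a process from an arbitrary class. In this paper we give conditions, both necessary and sufficient, that identify the value function $V$ of the problem of minimising
\begin{equation}\label{J}
J(X,\alpha):=\E\Big[\int_0^\infty e^{-\gamma_t}f(X_t,\alpha_t)\dd t\Big],\qquad \gamma_t:=\int_0^tq(X_s,\alpha_s)\dd s,
\end{equation}
in that formulation. While the action $a=(\sigma,\nu,\mu)\in A$ is in use, the state moves according to
\begin{equation}\label{L}
L^a\psi(x):=\mu\cdot\nabla\psi(x)+\tfrac12\Tr\big(\sigma^T\nabla^2\psi(x)\sigma\big)+\int\big(\psi(x+y)-\psi(x)-y\cdot\nabla\psi(x)\big)\nu(\mathrm dy).
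\end{equation}
The Hamilton--Jacobi--Bellman (HJB) equation is $\Ham\phi=0$, where
\begin{equation}\label{H}
\Ham^a\phi:=L^a\phi-q(\cdot,a)\phi+f(\cdot,a),\qquad \Ham\phi:=\inf_{a\in A}\Ham^a\phi .
\end{equation}

The main result of \cite{HJM}, Theorem 5.13 there, starts from a nonnegative $C^2$ solution $\phi$ of polynomial growth. It gives $\phi\le V$ under a uniform integrability condition \hyp{UI} and a transversality condition \hyp{TC}. It gives $\phi=V$ under the further condition \hyp{OC} that some admissible policy attains the infimum in \eqref{H}. These conditions are far from necessary, since $V$ need not be differentiable and the infimum need not be attained.

We make two contributions, for continuous data and a discount rate bounded away from zero. First, we replace the exact $C^2$ solution and \hyp{OC} by a sequence of smooth functions with $\Ham\phi_k\le0$, and we prove that such a sequence converging to $V$ exists for every open action set. Second, we show that \hyp{UI} and \hyp{TC}, required along policies of finite cost, are exactly what makes a subsolution a lower bound, whether or not it is smooth.

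Earlier work treats the two inequalities in $\Ham\phi=0$ very differently. Subsolutions ($\Ham\phi\ge0$) form a convex set and can be mollified. Their use to recover $V$ from below is well established: see Fleming and Vermes \cite{FV} and Krylov \cite{Kr} for diffusions, Serrano \cite{Se} for jump diffusions, and \cite{BF,HL} for recent duality results. Supersolutions ($\Ham\phi\le0$) do not form a convex set, and mollification destroys them. One therefore works with substitutes. Examples are the minima of smooth functions of Barles and Jakobsen \cite{BJ}, the patchy feedbacks of Ancona and Bressan \cite{AB}, and the stochastic semi-solutions of Bayraktar and S\^irbu \cite{BS}. Viscosity characterisations for controlled characteristics are given in \cite{NN,Ku,CN}, under boundedness conditions on the family of triplets. Classical solutions are constructed by Mou and Zhang \cite{MZ} when the diffusion matrices are uniformly elliptic and the jump kernels are dominated by one L\'evy kernel. Gong, Mou and \'Swi\k{e}ch \cite{GMS} approximate degenerate problems by classical solutions of modified, nondegenerate equations. We know of no earlier theorem that approximates $V$ by smooth supersolutions of the original equation for general degenerate and unbounded action sets.

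Two features of the setting should be kept in mind.
\begin{itemize}[leftmargin=0.75cm]
\item[i)] Large actions need not be expensive. Hence $\Ham\phi$ may equal $-\infty$, the state may be a strict local martingale, and finitely many actions may not suffice to approach $V$.
\item[ii)] We ask for very little noise. One action with $\sigma\ne0$, or with jumps of unbounded variation, is enough, even if it moves the state along a single line.
\end{itemize}

All our results use the standing assumption \hyp{S} on $f$ and $q$ stated in Section \ref{S:setting}. Those listed below also need one of two stability conditions: openness of $A$ in the drift variable, \hyp{O}, or uniform continuity of the data, \hyp{U}.
\begin{itemize}[leftmargin=0.75cm]
\item[i)] \emph{Lower bounds.} The function $V$ is an upper semicontinuous viscosity subsolution. For any nonnegative subsolution $\phi$ of polynomial growth, the following are equivalent: $\phi\le V$; $\phi\le C(1+V)$ for some $C$; \hyp{UI} and \hyp{TC} hold (Theorem \ref{T:lower}).
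\item[ii)] \emph{Upper bounds.} If one action has unbounded variation, then $V$ is a limit from above of $C^\infty$ strict supersolutions that tend to infinity at infinity (Theorem \ref{T:upper}). This is the principal new step. Together with i), it gives the necessary and sufficient verification theorem (Theorem \ref{T:main}).
\item[iii)] \emph{Two-sided smooth bounds.} Under \hyp{U}, the function $V$ is also a limit from below of smooth subsolutions, and these characterise the optimal policies (Theorem \ref{T:U}).
\end{itemize}

The price of necessity is that we take $f$ and $q$ continuous and $\inf q>0$, while the sufficient conditions of \cite{HJM} are stated for measurable data and $q\ge0$. We do not claim that optimal policies exist. The approximation in ii) can fail for any compound Poisson noise. We leave open the intermediate case of infinitely many jumps with bounded variation.

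Sections \ref{S:notation} and \ref{S:setting} fix the notation and the model. Section \ref{S:first} contains two dynamic programming inequalities, and Section \ref{S:verif} the verification theorems. Section \ref{S:classes} treats classes of costs for which more can be said, and Section \ref{S:appl} gives examples. The proofs of the general results are in the appendices.

\section{Notation}\label{S:notation}

Fix $p\ge2$ and put $\langle x\rangle:=(1+|x|^2)^{1/2}$ and $w(x):=\langle x\rangle^p$ for $x\in\R^n$. Open balls are written $B_r(x)$, with $B_r:=B_r(0)$. The letter $C$ denotes a finite constant that may change from line to line. For $k\in\{2,\infty\}$, let $C^k_w$ be the set of $\psi\in C^k(\R^n)$ with $|\psi|\le Cw$ for some $C$. No growth condition is placed on derivatives. A function is \emph{coercive} if it tends to $+\infty$ as $|x|\to\infty$. We abbreviate upper semicontinuous to usc and write
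\[
\Rem_y\psi(x):=\psi(x+y)-\psi(x)-y\cdot\nabla\psi(x).
\]

Let $\chi_r$ be a smooth probability density supported in $B_r$. For a usc function $v$ with $0\le v\le Cw$, set
\begin{equation}\label{vj}
v^{[j]}:=\chi_{1/j}*\max_{|h|\le1/j}v(\cdot+h).
\end{equation}
These functions are smooth, satisfy $v\le v^{[j]}\le Cw$ uniformly in $j$, and converge pointwise to $v$.

Let $\mathcal M_p$ be the set of measures $\nu$ on $\R^n\setminus\{0\}$ for which $(|y|^2\vee|y|^p)\nu(\mathrm dy)$ is finite. We give it the topology of weak convergence of these finite measures. The proofs in the appendices work equally for any separable metrisable topology that makes the maps $\nu\mapsto\nu(B)$ Borel. Matrices carry the Frobenius norm. For $a=(\sigma,\nu,\mu)\in M_{n\times n}(\R)\times\mathcal M_p\times\R^n$, put
\[
Q(a):=|\mu|+\|\sigma\|^2+\int(|y|^2\vee|y|^p)\,\nu(\mathrm dy).
\]

For $\psi\in C^2_w$, the function $L^a\psi$ is continuous, and $|L^a\psi|\le CQ(a)$ on each bounded set. We often use the \emph{touching property}: if $\psi\le\tilde\psi$ belong to $C^2_w$ and agree at $x$, then $L^a\psi(x)\le L^a\tilde\psi(x)$.

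\section{Stochastic control setting}\label{S:setting}

\subsection{Control setting}
The action set $A$ is a nonempty subset of $M_{n\times n}(\R)\times\mathcal M_p\times\R^n$. The constant drift that appears in \cite{HJM} is absorbed in $\mu$.

\begin{definition}
An \emph{admissible pair} is an adapted process $(X,\alpha)$, c\`adl\`ag in $\R^n\times A$ and defined on some filtered probability space with the usual conditions, such that:
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{H1}] $\psi(X_t)-\int_0^tL^{\alpha_s}\psi(X_s)\dd s$ is a local martingale for every $\psi\in C_c^2(\R^n)$;
\item[\hyp{H2}] $\int_0^tQ(\alpha_s)\dd s<\infty$ almost surely, for every $t$.
\end{itemize}
We write $\mathcal A_x$ for the admissible pairs with $X_0=x$, and $V(x):=\inf_{\mathcal A_x}J$. A \emph{step policy} is a pair whose control changes finitely often in each bounded time interval.
\end{definition}

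As in \cite[Remark 3.2]{HJM}, a policy is identified with the law of the pair. Given \hyp{H2}, condition \hyp{H1} says that $X$ is a special semimartingale with drift $\mu_t\dd t$, continuous covariation $\sigma_t\sigma_t^T\dd t$ and jump compensator $\nu_t(\mathrm dy)\dd t$. See \cite[Propositions 4.4 and 4.8]{HJM} and \cite[Theorem II.2.42]{JS}. By It\^o's formula, \hyp{H1} then holds for all $\psi\in C^2_w$.

\subsection{Assumptions}
The following condition is in force throughout.
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{S}] The functions $f:\R^n\times A\to[0,\infty)$ and $q:\R^n\times A\to[q_0,q_1]$ are continuous, where $0<q_0\le q_1<\infty$. There are $a_0\in A$ and $\ell\in[0,p]$ with $f(x,a_0)\le C(1+|x|)^\ell$.
\end{itemize}
To compare policies with nearby starting points, we use either of the next two conditions.
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{O}] For some $D\subseteq M_{n\times n}(\R)\times\mathcal M_p$, the set $A$ is a relatively open subset of $D\times\R^n$.
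\item[\hyp{U}] There is a nondecreasing $\omega:[0,1]\to[0,\infty)$ with $\omega(0+)=0$ such that, for all $x$, $a$ and $|h|\le1$,
\[
|f(x+h,a)-f(x,a)|+(1+|x|)^\ell\,|q(x+h,a)-q(x,a)|\le\omega(|h|)\,(1+f(x,a)).
\]
\end{itemize}
The last condition asks for one L\'evy process of infinite variation.
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{IV}] Some $a_*=(\sigma_*,\nu_*,\mu_*)\in A$ has $\sigma_*\ne0$ or $\int_{|y|\le1}|y|\,\nu_*(\mathrm dy)=\infty$.
\end{itemize}
In \cite[Section 3.1]{HJM} the action set is assumed to be open. In that case both \hyp{O} and \hyp{IV} hold automatically.

\section{First results: dynamic programming inequalities}\label{S:first}

Put $\bar f(x,a):=\max_{|h|\le1}f(x+h,a)$. For an admissible pair, define
\[
\tau_R:=\inf\Big\{t:\ |X_t|\ge R\ \text{ or }\ \int_0^t\big(1+Q(\alpha_s)+\bar f(X_s,\alpha_s)\big)\dd s\ge R\Big\}.
\]
Then $\tau_R\le R$. Also $\tau_R\uparrow\infty$, because a c\`adl\`ag path has relatively compact range on bounded intervals. If $X_0$ is bounded, then
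\begin{equation}\label{mom}
\E\Big[\sup_{t\le\tau_R}w(X_t)\Big]<\infty,
\end{equation}
since $\E\sum_{t\le\tau_R}|\Delta X_t|^p\le R$. Dynkin's formula therefore holds for every $\psi\in C^2_w$ at stopping times $\tau\le\tau_R$.

\begin{lemma}\label{L:V}
Assume \hyp{S}, and \hyp{O} or \hyp{U}. Then $V$ is usc and $V(x)\le C(1+|x|)^\ell$. For every admissible pair and every bounded stopping time $\tau$,
\begin{equation}\label{cond}
e^{-\gamma_\tau}V(X_\tau)\le\E\Big[\int_\tau^\infty e^{-\gamma_t}f(X_t,\alpha_t)\dd t\,\Big|\,\F_\tau\Big].
\end{equation}
Under \hyp{U} we also have
\begin{equation}\label{modV}
|V(x+h)-V(x)|\le C\omega(|h|)(1+V(x)),\qquad |h|\le1.
\end{equation}
\end{lemma}

\begin{definition}\label{D:sub}
A \emph{subsolution} is a usc function $\phi$ with $0\le\phi\le Cw$ that has the following viscosity property: if $\psi\in C_w^\infty$, $\psi\ge\phi$ and $\psi(x)=\phi(x)$, then $\Ham\psi(x)\ge0$.
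\end{definition}

By the touching property and $f\ge0$, the positive part of any $\phi\in C^2_w$ with $\Ham\phi\ge0$ is a subsolution.

\begin{lemma}\label{L:sub}
Assume \hyp{S}. If $\phi$ is a subsolution, $(X,\alpha)\in\mathcal A_x$, $R>|x|$ and $\tau\le\tau_R$ is a stopping time, then
\begin{equation}\label{subdp}
\phi(x)\le\E\Big[\int_0^\tau e^{-\gamma_t}f(X_t,\alpha_t)\dd t+e^{-\gamma_\tau}\phi(X_\tau)\Big].
\end{equation}
\end{lemma}

\section{Verification theorems}\label{S:verif}

For a Borel function $\phi\ge0$, we consider the two conditions of \cite{HJM}. We impose them only on pairs $(X,\alpha)\in\bigcup_x\mathcal A_x$ of finite cost.
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{UI}] For each such pair and each $t$, the variables $e^{-\gamma_{t\wedge\tau}}\phi(X_{t\wedge\tau})$, with $\tau$ ranging over stopping times, are uniformly integrable.
\item[\hyp{TC}] For each such pair, $\liminf_{t\to\infty}\E[e^{-\gamma_t}\phi(X_t)]=0$.
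\end{itemize}

\begin{theorem}[\textbf{Lower bounds}]\label{T:lower}
Assume \hyp{S}, and \hyp{O} or \hyp{U}. Then $V$ is a subsolution. For any subsolution $\phi$, the following are equivalent:
\begin{itemize}[leftmargin=1cm]
\item[\textup{(a)}] $\phi\le V$;
\item[\textup{(b)}] $\phi\le C(1+V)$ for some constant $C$;
\item[\textup{(c)}] $\phi$ satisfies \hyp{UI} and \hyp{TC}.
\end{itemize}
\end{theorem}

\begin{definition}
A \emph{classical supersolution} is a nonnegative coercive function $\phi\in C^2_w$ with $\Ham\phi\le0$ on $\R^n$. It is \emph{strict} if $\Ham\phi<0$ on $\R^n$.
\end{definition}

\begin{theorem}[\textbf{Upper bounds}]\label{T:upper}
Assume \hyp{S}.
\begin{itemize}[leftmargin=0.75cm]
\item[\textup{i)}] Let $\phi$ be a classical supersolution. For every $x$ and $\varepsilon>0$, some step policy in $\mathcal A_x$ costs at most $\phi(x)+\varepsilon$. In particular $V\le\phi$.
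\item[\textup{ii)}] Assume also \hyp{IV}, and \hyp{O} or \hyp{U}. Let $G$ be continuous, with $G-V$ positive and coercive. Then there is a strict classical supersolution $\phi\in C^\infty_w$ with
\[
V\le\phi\le G\quad\text{on }\R^n.
\]
\end{itemize}
\end{theorem}

Our main result combines these two theorems.

\begin{theorem}[\textbf{Necessary and sufficient verification}]\label{T:main}
Assume \hyp{S}. Let $A$ be open or, more generally, let \hyp{IV} and one of \hyp{O}, \hyp{U} hold. A function $\phi:\R^n\to[0,\infty)$ is the value function if and only if
\begin{itemize}[leftmargin=0.75cm]
\item[\textup{i)}] $\phi$ is a subsolution that satisfies \hyp{UI} and \hyp{TC}, and
\item[\textup{ii)}] $\phi$ is the pointwise limit of a sequence of classical supersolutions.
\end{itemize}
For $\phi=V$, the supersolutions can be taken strict and of class $C^\infty$, and the convergence can be taken locally uniform if $V$ is continuous. In particular,
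\begin{equation}\label{infformula}
V(x)=\inf\{\psi(x):\ \psi\in C^\infty_w\text{ is nonnegative and coercive, and }\Ham\psi<0\}.
\end{equation}
\end{theorem}

\begin{remarks}\leavevmode
\begin{itemize}[leftmargin=0.75cm]
\item[i)] In this setting, a function that meets all the hypotheses of \cite[Theorem 5.13]{HJM} equals $V$, so it satisfies i) and ii). The converse is false, by Example 1. Formula \eqref{infformula} involves neither \hyp{UI} nor \hyp{TC}.
\item[ii)] Coercivity of a supersolution prevents the policy built from it from exploding. It places no condition on $f$, and $V$ may be bounded.
\item[iii)] In discrete time, minimality of the value among nonnegative supersolutions goes back to Strauch \cite{St}. Conditions similar to (b) appear in Whittle \cite{Wh} and in Yu and Bertsekas \cite{YB}.
\item[iv)] The proof of Theorem \ref{T:upper} ii) has two parts. Perron's method, in the spirit of \cite{Is,BS}, gives a supersolution that is a minimum of smooth functions. The regularised minimum used in Richberg's approximation theorem (see \cite[Chapter I, \S5.E]{De}) cannot be applied directly, because the functions that meet at a corner use different actions. The new ingredient is a small perturbation after which the single action $a_*$ works for all of them at every corner (Lemmas \ref{L:corr} and \ref{L:smooth}).
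\end{itemize}
\end{remarks}

\section{Different classes of running costs}\label{S:classes}

\textbf{Case 1. Uniformly continuous data.} Here the lower bounds can be made smooth as well. The method is the usual mollification \cite{Kr,Se}, and Theorem \ref{T:lower} supplies the integrability needed for unbounded actions and costs. Part ii) below is a necessary and sufficient form of \hyp{OC}.

\begin{theorem}\label{T:U}
Assume \hyp{S} and \hyp{U}.
\begin{itemize}[leftmargin=0.75cm]
\item[\textup{i)}] For every $\varepsilon\in(0,1)$ there is $\phi_\varepsilon\in C^\infty_w$ with $\Ham\phi_\varepsilon\ge0$ and $V-\varepsilon(1+V)\le\phi_\varepsilon\le V$.
\item[\textup{ii)}] A pair $(X,\alpha)\in\mathcal A_x$ of finite cost is optimal if and only if
\[
\lim_{\varepsilon\downarrow0}\E\int_0^\infty e^{-\gamma_t}\,\Ham^{\alpha_t}\phi_\varepsilon(X_t)\dd t=0 .
\]
\end{itemize}
\end{theorem}

\textbf{Case 2. Costs that penalise large actions.} Put
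\[
b(a):=\mu-\int_{|y|>1}y\,\nu(\mathrm dy),\qquad s(a):=\|\sigma\|^2+\int_{|y|\le1}|y|^2\nu(\mathrm dy),
\]
and consider the following condition.
\begin{itemize}[leftmargin=1.3cm]
\item[\hyp{C}] For some $c>0$ and all $(x,a)$, we have $\nu(|y|>1)\le c$ and $|b(a)|^p+s(a)^{p/2}\le c(1+f(x,a))$. In addition, at least one of the following holds for all $(x,a)$:
\[
\textup{(C1)}\ \int_{|y|>1}|y|^p\nu(\mathrm dy)\le c(1+f(x,a)),\qquad\textup{(C2)}\ |x|^p\le c(1+f(x,a)).
\]
\end{itemize}
If $Q$ is bounded on $A$, this holds for every $f$.

\begin{proposition}\label{P:C}
Under \hyp{S} and \hyp{C}, every Borel function $\phi$ with $0\le\phi\le Cw$ satisfies \hyp{UI} and \hyp{TC}.
\end{proposition}

Bounded functions always satisfy \hyp{UI} and \hyp{TC}. Hence Theorems \ref{T:lower}, \ref{T:main} and \ref{T:U} and Proposition \ref{P:C} give a description of $V$ with no probabilistic side condition.

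\begin{corollary}
Assume \hyp{S}, \hyp{U} and \hyp{IV}, and suppose that $\ell=0$ or that \hyp{C} holds. Then $V$ is the infimum of the $C^\infty$ classical supersolutions. It is also the supremum of those $\phi\in C^\infty(\R^n)$ that satisfy $\Ham\phi\ge0$ and $|\phi(x)|\le C(1+|x|)^\ell$ for some $C$.
\end{corollary}

\section{Applications}\label{S:appl}

In all three examples $q\equiv1$.

\subsection{Example 1 (The role of the noise)}
Fix any finite measure $\nu\in\mathcal M_p$, with total mass $\Lambda\ge0$. Let $A:=\{(0,\nu,\mu):|\mu-\int y\,\nu(\mathrm dy)|<1\}$, so that the state moves at speed less than one between jumps. Put
\[
v(x):=e^{-|x|},\qquad I\psi(x):=\int(\psi(x+y)-\psi(x))\nu(\mathrm dy),\qquad f:=2v+\Lambda-Iv.
\]
The cost is nonnegative, bounded and Lipschitz. Thus \hyp{S}, \hyp{O} and \hyp{U} hold, while \hyp{IV} fails.

Between jumps, $\frac{\mathrm d}{\mathrm dt}v(X_t)\ge-v(X_t)$ almost everywhere. Moving radially outwards at speed $1-\varepsilon$ gives the derivative $-(1-\varepsilon)v(X_t)$. Compensating the jumps of $e^{-t}(v(X_t)+\Lambda)$ therefore yields $V=v+\Lambda$.

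Suppose that $\phi\in C^2_w$ satisfies $\phi\ge V$ on $\R^n$ and $\phi\le V+\varepsilon$ on $\bar B_1$. Let $z$ maximise $\phi$ over $\bar B_1$. Then $v(z)\ge1-\varepsilon$. For small $\varepsilon$ the point $z$ is interior, so $\nabla\phi(z)=0$ and
\[
\Ham\phi(z)=I\phi(z)-\phi(z)+f(z)\ge v(z)-(1+\Lambda)\varepsilon>0 .
\]
Hence \hyp{IV} cannot be removed from Theorem \ref{T:upper} ii).

Now add a coordinate that is a Brownian motion with freely controlled drift and does not enter the cost. The same calculation gives the same value function. It is not differentiable, so \cite[Theorem 5.13]{HJM} cannot identify it. However, \hyp{IV} now holds, and $V$ is a locally uniform limit of smooth strict supersolutions. This is so although the added noise is tangent to the set where $V$ is singular.

\subsection{Example 2 (A discontinuous value function)}
Let $n=2$ and
\[
A:=\{(\operatorname{diag}(0,1),\lambda\delta_{(2,0)},\mu):\ \lambda\ge0,\ 1<\mu_1-2\lambda<2\},\qquad f:=g(x_1)+(\lambda+\lambda^2x_1)^+,
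\]
where $g\ge0$ is continuous, nonzero and supported in $[0,1]$. Then \hyp{S}, \hyp{O} and \hyp{IV} hold.

If $-1<x_1<0$, use a rate $\lambda\ge2/|x_1|$ until the first jump or until time $|x_1|/4$, whichever comes first, and then use $\lambda=0$. This costs at most $e^{-\lambda|x_1|/4}\sup g$, so $V(x)=0$.

If $x_1=0$, the running cost is always at least $g(X^1_t)+\lambda_t$. By time one, the first coordinate has either jumped or crossed $[0,1]$ at speed less than two. Thus $V(x)\ge e^{-1}\min\{1,\frac12\int g\}>0$.

Theorem \ref{T:main} identifies this discontinuous function. No family of continuous lower bounds can do so, and in particular \hyp{U} cannot be replaced by \hyp{O} in Theorem \ref{T:U}.

\subsection{Example 3 (Quadratic cost and unbounded volatility)}
Let $n=1$, $p=2$, $A:=\{(\sigma,0,0):\sigma\ge1\}$ and $f:=x^2$. Then \hyp{S}, \hyp{U} and \hyp{IV} hold. The function $\phi(x)=1+x^2$ solves $\Ham\phi=0$, with the infimum attained at $\sigma=1$. It satisfies \hyp{TC}, because finite cost means $\int_0^\infty e^{-t}\E\phi(X_t)\dd t<\infty$.

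Nevertheless $\phi\ne V$. For $\psi(x):=1+\log(1+x^2)$, the choice $\sigma=1+x^2$ gives $\Ham^a\psi(x)=-\log(1+x^2)\le0$. So $V\le\psi$ by Theorem \ref{T:upper}. On the other hand, every policy with bounded volatility has $\E X_t^2\ge x^2+t$ and costs at least $\phi(x)$. Thus \hyp{UI} cannot be omitted, and Theorem \ref{T:upper} cannot be obtained by approximating $V$ with the value functions of finite action sets.

\appendix

\section{Proofs of Results in Section \ref{S:first}}

\subsection{Proof of Lemma \ref{L:V}}
Let $Z$ be the L\'evy process with generator $L^{a_0}$ and $Z_0=0$. Since $\E|Z_t|^p\le C(1+t)^p$, the cost $J_0$ of the constant policy $a_0$ satisfies
\[
V(x)\le J_0(x)\le C(1+|x|)^\ell .
\]
To \emph{switch to $a_0$} at a stopping time means to continue with the increments of an independent copy of $Z$, on an extension of the probability space. This preserves admissibility.

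Let $V^*$ be the usc envelope of $V$. We claim that every admissible pair with bounded, possibly random, $X_0$ satisfies
\begin{equation}\label{claim}
\E V^*(X_0)\le J:=J(X,\alpha).
\end{equation}
We may assume $J<\infty$. Partition $\R^n$ into half-open lattice cubes of diameter $1/(2k)$. For each cube $P$, choose $z_P$ within distance $1/(2k)$ of $P$ with $V(z_P)\ge\sup_PV^*-1/k$. Set $h_k:=z_P-X_0$ on $\{X_0\in P\}$. Then $|h_k|\le1/k$, and $X_0+h_k$ takes finitely many values. Conditioning on these values shows that any admissible pair started at $X_0+h_k$ costs at least $\E V^*(X_0)-1/k$. It is therefore enough to find such pairs with costs arbitrarily close to $J$ or smaller, for all large $k$.

\emph{Under \hyp{U}.} Put $\lambda_t:=|q(X_t+h_k,\alpha_t)-q(X_t,\alpha_t)|$. Follow $(X+h_k,\alpha)$, and switch to $a_0$ when $\int_0^t\lambda_s\dd s$ reaches an independent unit exponential variable. The cost is
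\[
\E\int_0^\infty e^{-\int_0^t(q(X_s+h_k,\alpha_s)+\lambda_s)\dd s}\big(f(X_t+h_k,\alpha_t)+\lambda_tJ_0(X_t+h_k)\big)\dd t .
\]
The exponential factor is at most $e^{-\gamma_t}$. By \hyp{U}, the cost is at most $J+C\omega(1/k)(1+J)$, which proves \eqref{claim}. The same construction with a fixed shift $h$ gives $V(x+h)\le V(x)+C\omega(|h|)(1+V(x))$. Exchanging $x$ and $x+h$ then gives \eqref{modV}.

\emph{Under \hyp{O}.} Give $\R^n\times D\times\R^n$ the sum metric. Let $O_\rho$ be the interior of the set of points whose $3\rho$-ball lies in $\{(x,a)\in\R^n\times A:f(x,a)\le1/\rho\}$. These sets increase to $\R^n\times A$ as $\rho\downarrow0$. Fix $R>\|X_0\|_\infty$ and let
\[
T:=\tau_R\wedge\inf\{t:(X_t,\alpha_t)\notin O_\rho\}.
\]
By right continuity, $T>0$ whenever $(X_0,\alpha_0)\in O_\rho$.

Take $k$ so large that $\delta:=k^{-1/2}\le\rho$. Until time $T\wedge\delta$, add $-h_k/\delta$ to the drift of $\alpha$, so that the state is $X_t+(1-t/\delta)h_k$. The new actions and their left limits lie in $A$, and the running cost is at most $1/\rho$. If $T>\delta$, the two states agree at time $\delta$ and we continue with $(X,\alpha)$. If $T\le\delta$, we switch to $a_0$ at time $T$. The total cost is at most
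\[
\delta/\rho+e^{q_1\delta}J+C\,\E[w(X_T);\,T\le\delta].
\]
By \eqref{mom}, this tends to $J+C\,\E[w(X_0);T=0]$ as $k\to\infty$. The last term vanishes as $\rho\downarrow0$, which proves \eqref{claim}.

For deterministic $X_0$, \eqref{claim} gives $V^*\le V$, so $V$ is usc. Finally, let $B\in\F_\tau$ have positive probability, with $X_\tau$ bounded on $B$. Under $\Prb(\cdot\,|B)$, the pair $(X_{\tau+t},\alpha_{\tau+t})_{t\ge0}$ is admissible in the filtration $(\F_{\tau+t})$. Hence \eqref{claim} gives
\[
\E[V(X_\tau);B]\le\E\Big[e^{\gamma_\tau}\int_\tau^\infty e^{-\gamma_t}f(X_t,\alpha_t)\dd t;\,B\Big],
\]
and \eqref{cond} follows. \qed

\subsection{Proof of Lemma \ref{L:sub}}
\emph{Step 1: more test functions.} Let $v$ be usc, with $\phi\le v\le Cw$ and $v(z)=\phi(z)$. Suppose that $v$ has a second order Taylor expansion at $z$, with polynomial $P$. Then $L^av(z)$ is well defined. We claim that $\Ham^av(z)\ge0$ for all $a$.

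Given $\theta>0$, we have $P_\theta:=P+\theta|\cdot-z|^2\ge v$ on $B_r(z)$ for small $r$. Take $\zeta\in C_c^\infty(B_r(z))$ with $0\le\zeta\le1$ and $\zeta=1$ near $z$. Apply Definition \ref{D:sub} to $\zeta P_\theta+(1-\zeta)v^{[j]}$. Now let $j\to\infty$, then $r\downarrow0$, then $\theta\downarrow0$. The claim follows by dominated convergence.

\emph{Step 2: regularisation.} Fix $\rho\in(0,1/2)$ and put
\[
\phi^\varepsilon(z):=\max_{|h|\le1}\{\phi(z+h)-|h|^2/\varepsilon\}.
\]
These functions are usc, satisfy $\phi\le\phi^\varepsilon\le Cw$, and decrease to $\phi$ as $\varepsilon\downarrow0$. Let $\varepsilon$ be so small that $\rho^2/\varepsilon>\max_{\bar B_{R+4}}\phi$. For $z\in B_{R+3}$, every maximiser then has $|h|\le\rho$, and
\[
\phi^\varepsilon(z)=\max_{z'\in\bar B_{R+4}}\{\phi(z')-|z-z'|^2/\varepsilon\}.
\]
So $\phi^\varepsilon+|\cdot|^2/\varepsilon$ is convex on $B_{R+3}$. By Alexandrov's theorem, $\phi^\varepsilon$ has a second order expansion almost everywhere in this ball, and its distributional Hessian dominates the pointwise one \cite[Sections 6.3 and 6.4]{EG}.

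Let $z\in B_{R+1}$ be a point with such an expansion, and let $h$ be a maximiser at $z$. Step 1, applied to $\phi^\varepsilon(\cdot-h)+|h|^2/\varepsilon$ at $z+h$, gives
\[
L^a\phi^\varepsilon(z)\ge q(z+h,a)\phi(z+h)-f(z+h,a)\ge q(z+h,a)\phi^\varepsilon(z)-f(z+h,a).
\]
Put $q_\rho(z,a):=\min_{|h|\le2\rho}q(z+h,a)$ and $f_\rho(z,a):=\max_{|h|\le2\rho}f(z+h,a)$. For $\eta\le\rho$, let $v:=\chi_\eta*\phi^\varepsilon\in C^\infty_w$.

We have $\Rem_y\phi^\varepsilon(z)\ge-C|y|^2$ for almost every $z\in B_{R+1}$ and all $y$. For $|y|\le1$ this is semiconvexity, and for $|y|>1$ it follows from $\phi^\varepsilon\ge0$ and the local Lipschitz bound. Tonelli's theorem therefore applies to the jump term, and $L^av\ge\chi_\eta*L^a\phi^\varepsilon$ on $B_R$. Hence
\begin{equation}\label{moll}
L^av-q_\rho(\cdot,a)v+f_\rho(\cdot,a)\ge0\quad\text{on }B_R,\text{ for all }a\in A.
\end{equation}

\emph{Step 3: limits.} Put $\gamma^\rho_t:=\int_0^tq_\rho(X_s,\alpha_s)\dd s$. Dynkin's formula and \eqref{moll} give
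\[
v(x)\le\E\Big[\int_0^\tau e^{-\gamma_t^\rho}f_\rho(X_t,\alpha_t)\dd t+e^{-\gamma^\rho_\tau}v(X_\tau)\Big].
\]
As $\eta\downarrow0$, we have $v(x)\to\phi^\varepsilon(x)\ge\phi(x)$ and $\limsup v\le\phi^\varepsilon$ everywhere. Next let $\varepsilon\downarrow0$, and then $\rho\downarrow0$. Throughout, the variable in brackets is at most $R+Cw(X_\tau)$, which is integrable by \eqref{mom}. The reverse Fatou lemma yields \eqref{subdp}. \qed

\section{Proofs of Results in Section \ref{S:verif}}

\subsection{Proof of the equivalences in Theorem \ref{T:lower}}\label{A:equiv}
Clearly (a) implies (b). Along a pair of finite cost, \eqref{cond} bounds $e^{-\gamma_\tau}V(X_\tau)$ by conditional expectations of a single integrable variable. It also gives $\E[e^{-\gamma_t}V(X_t)]\to0$. Since $\gamma_t\ge q_0t$, it follows that (b) implies (c).

Suppose that (c) holds, and take a pair of finite cost in $\mathcal A_x$. Apply \eqref{subdp} with $\tau=t\wedge\tau_R$. Let $R\to\infty$ using \hyp{UI}, and then $t\to\infty$ using \hyp{TC}. This gives $\phi(x)\le J$, and hence (a). \qed

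\subsection{Minima of smooth functions}
A \emph{patchwork} is a nonempty, at most countable family $\Phi=(\phi_i)$ of positive coercive functions in $C^\infty_w$, such that for every $c$ only finitely many of them take a value below $c$. Its minimum $u_\Phi:=\min_i\phi_i$ is positive, continuous and coercive. On a bounded set, only finitely many $\phi_i$ come within a given distance of $u_\Phi$.

The index $i$ is \emph{active} at $x$ if $\phi_i(x)=u_\Phi(x)$. The \emph{defect} of $\Phi$ is
\[
N(\Phi):=\{x:\ \Ham\phi_i(x)\ge0\text{ for some $i$ active at }x\}.
\]
This set is closed, because each $\Ham\phi_i$ is an infimum of continuous functions.

\begin{lemma}\label{L:step}
Assume \hyp{S}. If $N(\Phi)=\emptyset$, then for every $x$ some step policy in $\mathcal A_x$ costs at most $u_\Phi(x)$. The same holds if the $\phi_i$ are only in $C^2_w$.
\end{lemma}

\begin{proof}
For each $z$, choose $r_z\in(0,1)$ with two properties. Every index active somewhere in $B_{r_z}(z)$ is active at $z$. For each such index $i$, some action $a$ satisfies $\Ham^a\phi_i<0$ on $B_{2r_z}(z)$.

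Take a locally finite subcover of the balls $B_{r_z}(z)$. From it we obtain Borel maps $i(\cdot)$, $a(\cdot)$ and $r(\cdot)>0$, each with finitely many values on bounded sets, such that for all $z$
\[
i(z)\text{ is active at }z,\qquad \Ham^{a(z)}\phi_{i(z)}<0\ \text{ on }B_{r(z)}(z).
\]

For the countably many actions $a$ that occur, take independent L\'evy processes $Z^a$ with generators $L^a$. Put $T_0:=0$ and $X_0:=x$. Given $T_k$ and $z=X_{T_k}$, let
\[
T_{k+1}:=(T_k+1)\wedge\inf\{t>T_k:|Z^{a(z)}_t-Z^{a(z)}_{T_k}|\ge r(z)\}.
\]
Set $\alpha_t:=a(z)$ on $[T_k,T_{k+1})$ and $X_t:=z+Z^{a(z)}_t-Z^{a(z)}_{T_k}$ on $[T_k,T_{k+1}]$. Apply Dynkin's formula to $\phi_{i(z)}$ on this interval. Since $u_\Phi\le\phi_{i(z)}$, with equality at $z$, the sequence
\[
Y_k:=e^{-\gamma_{T_k}}u_\Phi(X_{T_k})+\int_0^{T_k}e^{-\gamma_t}f(X_t,\alpha_t)\dd t
\]
is a nonnegative supermartingale. In particular it is almost surely bounded.

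Suppose that $T_k\uparrow T<\infty$ on a path where $(Y_k)$ is bounded. By coercivity, $(X_{T_k})$ is bounded, so only finitely many actions and radii are used. For large $k$, the increment $|X_{T_{k+1}}-X_{T_k}|$ is at least the smallest of these radii. This is impossible, because each of the finitely many $Z^a$ involved has a left limit at $T$.

Hence $T_k\to\infty$ almost surely, and $(X,\alpha)$ is an admissible step policy. Its cost is at most $\sup_k\E Y_k=u_\Phi(x)$.
\end{proof}

\begin{lemma}\label{L:perron}
Assume \hyp{S}, and \hyp{O} or \hyp{U}. Then $V$ is a subsolution. If $G$ is continuous and $G-V$ is positive and coercive, there is a patchwork $\Phi$ with $N(\Phi)=\emptyset$ and $u_\Phi\le G$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the class of finite patchworks $\Phi$ for which there is $\eta>0$ with
\begin{equation}\label{classS}
u_\Phi(x)\ge V(x)+1+\eta|x|\qquad\text{for all }x\in N(\Phi).
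\end{equation}
Put $W:=\inf_{\Phi\in\mathcal S}u_\Phi$. By Lemma \ref{L:V} and \eqref{vj}, each single function $V^{[j]}+1+\langle\cdot\rangle/j$ forms a member of $\mathcal S$. So $W$ is usc and $0\le W\le V+1$.

A function that is active in a union of patchworks is active in its own patchwork. Hence $\mathcal S$ is closed under finite unions, and a covering argument gives:
\begin{itemize}[leftmargin=1cm]
\item[$(*)$] If $g$ is continuous and $W<g$ on a compact set, then $u_\Phi<g$ on that set for some $\Phi\in\mathcal S$. Finitely many such requirements can be met at once.
\end{itemize}

\emph{Step 1: $W$ is a subsolution, and $W\le V$.} Suppose that $\psi\in C^\infty_w$ satisfies $\psi\ge W$, $\psi(z)=W(z)$ and $\Ham^a\psi(z)<0$ for some $a$. Then $\psi(z)>0$. Otherwise $\psi$ would touch the zero function at $z$, and $\Ham^a\psi(z)\ge0$.

Fix $\Phi'\in\mathcal S$, with $u_{\Phi'}\le C_0w$. Let $\zeta_R$ be smooth, with $1_{B_R}\le\zeta_R\le1_{B_{2R}}$. Replace $\psi$ by
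\[
\psi+\theta|\cdot-z|^2+(1-\zeta_R)(C_0w+1).
\]
The jump measure of $a$ lies in $\mathcal M_p$, so $\Ham^a\psi(z)<0$ persists for small $\theta>0$ and large $R$. Now $\psi$ is positive and coercive, $\psi>W$ away from $z$, and $\psi\ge u_{\Phi'}+1$ outside $B_{2R}$.

Choose $r>0$ with $\Ham^a\psi<0$ on $\bar B_r(z)$. By $(*)$, some $\Phi\in\mathcal S$ containing $\Phi'$ has $u_\Phi<\psi$ on $\bar B_{2R}\setminus B_r(z)$. For small $c>0$, the function $\psi-c$ is positive, exceeds $u_\Phi$ outside $B_r(z)$, and satisfies $\Ham^a(\psi-c)<0$ on $B_r(z)$. Adding it to $\Phi$ creates no new defect points, and leaves the minimum unchanged at those that remain. The enlarged family thus lies in $\mathcal S$. Its minimum at $z$ is at most $W(z)-c$, a contradiction.

So $W$ is a subsolution. Since $W\le V+1$, Section \ref{A:equiv} gives $W\le V$.

\emph{Step 2: removing the defect.} Let $G$ be continuous, with $G-W$ positive and coercive. Put $R_{-1}:=0$. For $j=0,1,\dots$ we choose a radius $R_j$ and a patchwork $\Phi_j\in\mathcal S$. Write $u_j$ for its minimum and $\eta_j$ for its constant in \eqref{classS}. First take $R_j\ge R_{j-1}+1$ so large that
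\[
G-W>j+1\ \text{ on }\{|x|\ge R_j\},\qquad \eta_kR_j\ge j+1\ \text{ for all }k<j .
\]
Then take $\Phi_j$ such that
\begin{align}
u_j&<G-j/2&&\text{on }\{R_{j-1}\le|x|\le R_j\},\label{lev1}\\
u_j&<u_k-1/2-\eta_k|x|&&\text{on }N(\Phi_k)\cap\bar B_{R_j},\text{ for all }k<j.\label{lev2}
\end{align}
This is possible by $(*)$, because $W$ satisfies the same strict inequalities. For \eqref{lev2}, this follows from $W\le V$ and \eqref{classS}.

Let $\Phi:=\{\psi+j/2:\ j\ge0,\ \psi\in\Phi_j\}$. This is a patchwork, and $u_\Phi\le G$ by \eqref{lev1}.

Let $x\in N(\Phi_k)$, and let $j$ be the least index greater than $k$ with $|x|\le R_j$. Either $j=k+1$, or $j>k+1$ and $\eta_k|x|\ge\eta_kR_{j-1}\ge j$. In both cases \eqref{lev2} gives
\[
u_j(x)+j/2<u_k(x)+k/2 .
\]
Consequently, if $\psi\in\Phi_k$ and $\psi+k/2$ is active for $\Phi$ at some point $x$, then $x\notin N(\Phi_k)$. As $\psi$ is active for $\Phi_k$ at $x$, we get $\Ham(\psi+k/2)(x)\le\Ham\psi(x)<0$. Hence $N(\Phi)=\emptyset$.

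\emph{Step 3: $W=V$.} Apply Step 2 and Lemma \ref{L:step} with $G=W^{[j]}+\langle\cdot\rangle/j$, and let $j\to\infty$. This gives $V\le W$. So $V=W$, and Steps 1 and 2 prove the two assertions.
\end{proof}

\subsection{Smoothing the corners}
In this subsection we assume \hyp{S} and \hyp{IV}, and write $\Lq^a:=L^a-q(\cdot,a)$. The set
\[
E_0:=\Big\{\xi\in\R^n:\ \sigma_*^T\xi=0\ \text{ and }\int_{|y|\le1}|\xi\cdot y|\,\nu_*(\mathrm dy)<\infty\Big\}
\]
is a linear subspace, and it is proper by \hyp{IV}. Fix a unit vector $e\perp E_0$, and let $\partial$ denote differentiation in the direction $e$. Note that $\partial h(x)\ne0$ implies $\nabla h(x)\notin E_0$.

We call $F\in C^\infty(\R^n)$ \emph{generic} if $F,\partial F,\dots,\partial^nF$ have no common zero. A \emph{cube} now means a closed unit cube $K$ of the integer lattice, and $K^+:=K+B_1$.

\begin{lemma}\label{L:corr}
Let $F$ be generic, let $K$ be a cube, let $A'\subseteq A$ be a finite set containing $a_*$, and let $\eta,M>0$. There is $\kappa\in C_c^\infty(K^+)$ with $-\eta\le\kappa\le0$ such that
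\[
\Lq^a\kappa\le\eta\ \text{ on }K^+\text{ for }a\in A',\qquad \Lq^{a_*}\kappa<-M\ \text{ on }K\cap\{F=0\}.
\]
Outside $K^+$ we have $\Lq^a\kappa\le0$ for every $a\in A$.
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(K^+)$ equal to one near $K$. Put $h_k:=\theta\zeta\,\partial^kF$ for $0\le k<n$, where $\theta>0$ is so small that
\[
\sum_k\big(|L^ah_k|+(1+q_1)|h_k|\big)\le\eta\quad\text{on }K^+,\text{ for }a\in A'.
\]
Let $\beta_\varepsilon(t):=\varepsilon-\sqrt{\varepsilon^2+t^2}$. This function is smooth and concave, with $|\beta_\varepsilon'|\le1$ and $-|t|\le\beta_\varepsilon(t)\le0$. It decreases to $-|t|$ as $\varepsilon\downarrow0$. We take
\[
\kappa:=\sum_{k=0}^{n-1}\beta_{\varepsilon_k}(h_k).
\]
Concavity and the touching property give $\Lq^a\beta_\varepsilon(h_k)\le|L^ah_k|+q_1|h_k|$. Outside $K^+$, the function $\kappa$ touches zero from below. So every assertion except the one involving $M$ holds for any choice of $\varepsilon_k>0$.

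At a point $x$ where $h_k(x)=0$,
\begin{equation}\label{blow}
\Lq^{a_*}\beta_\varepsilon(h_k)(x)=-\frac{|\sigma_*^T\nabla h_k(x)|^2}{2\varepsilon}+\int\beta_\varepsilon(h_k(x+y))\,\nu_*(\mathrm dy).
\end{equation}
Suppose also that $\partial h_k(x)\ne0$, so that $\nabla h_k(x)\notin E_0$. Since $|h_k(x+y)|\ge|y\cdot\nabla h_k(x)|-C|y|^2$, the right side of \eqref{blow} decreases to $-\infty$ as $\varepsilon\downarrow0$.

Define
\[
\Sigma_k:=K\cap\{F=\partial F=\dots=\partial^kF=0\},\qquad U_k:=\{\Lq^{a_*}\beta_{\varepsilon_k}(h_k)<-M-\eta\}.
\]
The sets $U_k$ are open, and $\Sigma_n=\emptyset$. We choose $\varepsilon_{n-1},\dots,\varepsilon_0$ in this order, so that $\Sigma_k\subseteq\bigcup_{l\ge k}U_l$.

Suppose that this is done for the indices above $k$. The set $\Sigma_k\setminus\bigcup_{l>k}U_l$ is compact and disjoint from $\Sigma_{k+1}$, so $h_k=0\ne\partial h_k$ on it. On this set the continuous functions \eqref{blow} decrease to $-\infty$. By Dini's argument they do so uniformly, and the set lies in $U_k$ once $\varepsilon_k$ is small.

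Finally, each point of $\Sigma_0$ lies in some $U_k$. The remaining terms of $\Lq^{a_*}\kappa$ add up to at most $\eta$ there.
\end{proof}

\begin{lemma}\label{L:smooth}
If $\Phi$ is a patchwork with $N(\Phi)=\emptyset$, there is a strict classical supersolution $\phi\in C^\infty_w$ with $\phi\le u_\Phi$.
\end{lemma}

\begin{proof}
We begin with two observations. First, let $u$ be the minimum of a patchwork with empty defect. For each cube $K$ there are $d_K>0$ and a finite set $A_K\subseteq A$, containing $a_*$, such that
\begin{equation}\label{margin}
x\in K,\quad \phi_i(x)\le u(x)+d_K\quad\Longrightarrow\quad\min_{a\in A_K}\Ham^a\phi_i(x)<-d_K .
\end{equation}
Indeed, near a given point the functions inactive there stay a fixed distance above $u$, and each active one satisfies a strict inequality for some action. Finitely many such neighbourhoods cover $K$.

Second, if $\kappa\le0$ is smooth and bounded, then $\Rem_y\kappa(x)\le|\kappa(x)|+|y||\nabla\kappa(x)|$. Using this for $|y|\ge1$ gives
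\begin{equation}\label{local}
\Lq^a\kappa\le C(1+Q(a))\,\|\kappa\|_{C^2(K^+)}\quad\text{on }K .
\end{equation}
A partition of unity provides a smooth $g>0$ with all the norms $\|g\|_{C^2(K^+)}$ below any prescribed positive numbers.

We now modify the patchwork twice, lowering its minimum each time and keeping the notation $\phi_i$ and $u$.

\emph{Step 1: all differences can be made generic.} Let $c_{ik}$, for $0\le k\le n$, be independent and uniformly distributed on $[-\frac1{n+1},\frac1{n+1}]$. Put
\[
P_i(t):=(1+t^2)^n+\sum_{k=0}^nc_{ik}t^k\ge0,\qquad\kappa_i(x):=-g(x)P_i(x\cdot e).
\]
By \eqref{local}, we can choose $g$, independently of the coefficients, so that on every cube $K$
\[
|\kappa_i|\le d_K\wedge\tfrac12\min u,\qquad \Lq^a\kappa_i\le d_K\ \text{ for }a\in A_K .
\]
Then $(\phi_i+\kappa_i)$ is a patchwork. An index active for it at $x\in K$ has $\phi_i(x)\le u(x)+d_K$. So its defect is empty, by \eqref{margin}.

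Fix $i\ne j$, and put $F:=(\phi_i-\phi_j)/g$. The new difference at $x$ is
\[
g(x)\big(F(x)-(P_i-P_j)(x\cdot e)\big).
\]
Suppose that it vanishes at $x$ together with its first $n$ derivatives in the direction $e$. Then $P_i-P_j$ is the Taylor polynomial of degree $n$ of $t\mapsto F(x+(t-x\cdot e)e)$ at $t=x\cdot e$. As $x$ varies, these Taylor polynomials form the image of a smooth map $\R^n\to\R^{n+1}$, which is a null set. The law of $P_i-P_j$ has a density. Hence, almost surely, all the new differences are generic. Fix such coefficients and replace $\phi_i$ by $\phi_i+\kappa_i$.

\emph{Step 2: one action can be made to work for all active indices.} Take $d_K$ and $A_K$ as in \eqref{margin} for the new patchwork. Let $I_K$ be the finite set of indices active somewhere in $K$, and put
\[
M_K:=1+\max\{|\Ham^{a_*}\phi_l(x)|:\ x\in K,\ l\in I_K\}.
\]
For each $K$ and each pair $i<j$ in $I_K$, let $\kappa_{K,i,j}$ be given by Lemma \ref{L:corr} with
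\[
F=\phi_i-\phi_j,\qquad A'=\bigcup\{A_{K'}:K'\cap K^+\ne\emptyset\},\qquad M=M_K,\qquad\eta=\eta_K .
\]
Each cube meets finitely many sets $K^+$, and each $K^+$ meets finitely many cubes. So the $\eta_K>0$ can be chosen such that, for every cube $K'$,
\[
\sum_{K:\,K^+\cap K'\ne\emptyset}|I_K|^2\eta_K\le d_{K'}\wedge1\wedge\tfrac12\min u .
\]
Let $\kappa$ be the sum of all the $\kappa_{K,i,j}$. This sum is locally finite, and $-\frac12\min u\le\kappa\le0$. The operator $\Lq^a$ can be applied term by term, by monotone convergence in the jump integral.

The family $(\phi_i+\kappa)$ is a patchwork with the same active indices as before. On each cube $K$ we have $\Lq^a\kappa\le d_K$ for $a\in A_K$. So the defect is still empty.

Suppose that two indices $i<j$ are active at $x\in K$. Then $\Lq^{a_*}\kappa_{K,i,j}(x)<-M_K$, while the other terms of $\Lq^{a_*}\kappa(x)$ add up to at most one. Hence $\Ham^{a_*}(\phi_l+\kappa)(x)<0$ for every $l\in I_K$. After replacing $\phi_i$ by $\phi_i+\kappa$, we therefore have:
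\begin{equation}\label{common}
\text{for every $x$ there is one $a\in A$ with $\Ham^a\phi_i(x)<0$ for all $i$ active at $x$.}
\end{equation}

\emph{Step 3: the regularised minimum.} The covering argument for \eqref{margin}, applied to \eqref{common}, gives new constants $d_K>0$ and finite sets $A_K$ with the following property. For each $x\in K$, a single $a\in A_K$ satisfies $\Ham^a\phi_i(x)<-d_K$ for all $i$ with $\phi_i(x)\le u(x)+d_K$. By \eqref{local}, choose a smooth $g>0$ such that on every cube $K$
\[
g\le d_K\wedge\tfrac12\min u,\qquad\Lq^a(-g)\le d_K\ \text{ for }a\in A_K .
\]
Let the $\xi_i$ be independent, with a common density $\varrho\in C_c^\infty(0,1)$, and define
\[
\phi(x):=\E\min_i\big(\phi_i(x)-g(x)\xi_i\big).
\]
Then $u/2\le\phi\le u$, so $\phi$ is positive and coercive and $\phi\le Cw$. On a bounded set only a finite set of indices matters. With $i$ ranging over that set,
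\[
\phi(x)=\int\Big(\min_it_i\Big)\prod_i\frac1{g(x)}\,\varrho\Big(\frac{\phi_i(x)-t_i}{g(x)}\Big)\dd t_i ,
\]
which shows that $\phi$ is smooth.

Fix $x\in K$, and let $a\in A_K$ be the action just described. Let $\iota$ be the almost surely unique index that minimises $\phi_i(x)-g(x)\xi_i$. If $\Prb(\iota=i)>0$, then $\phi_i(x)\le u(x)+d_K$. The function
\[
\tilde\phi:=\sum_i\Prb(\iota=i)\,\phi_i-\E[\xi_\iota]\,g
\]
lies in $C_w^\infty$, dominates $\phi$ everywhere, and equals $\phi$ at $x$. By the touching property,
\[
\Ham^a\phi(x)\le\Ham^a\tilde\phi(x)=\sum_i\Prb(\iota=i)\,\Ham^a\phi_i(x)+\E[\xi_\iota]\,\Lq^a(-g)(x)<-d_K+d_K=0 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{T:lower}, \ref{T:upper} and \ref{T:main}}
Theorem \ref{T:lower} follows from Section \ref{A:equiv} and Lemma \ref{L:perron}.

If $\phi$ is a classical supersolution, then $\Ham(\phi+\varepsilon)\le-q_0\varepsilon<0$. Lemma \ref{L:step}, applied to the single function $\phi+\varepsilon$, gives Theorem \ref{T:upper} i). Part ii) follows from Lemmas \ref{L:perron} and \ref{L:smooth} and part i).

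In Theorem \ref{T:main}, condition i) gives $\phi\le V$ by Theorem \ref{T:lower}, and condition ii) gives $\phi\ge V$ by Theorem \ref{T:upper} i). Conversely, $V$ satisfies i) by Theorem \ref{T:lower}. It satisfies ii) by Theorem \ref{T:upper} ii), applied with $G=V^{[j]}+\langle\cdot\rangle/j$. These functions converge to $V$ pointwise, and locally uniformly if $V$ is continuous. This also proves \eqref{infformula}. \qed

\section{Proofs of Results in Section \ref{S:classes}}

\subsection{Proof of Theorem \ref{T:U}}
i) By Theorem \ref{T:lower}, we may take $\phi=V$ and $\eta=\rho$ in \eqref{moll}. Let the sup-convolution parameter there tend to zero. The mollified functions converge to $v:=\chi_\rho*V$ locally in $C^2$, and they are dominated by $Cw$. Since $R$ is arbitrary, $v$ satisfies \eqref{moll} on all of $\R^n$.

We have $0\le v\le C(1+|x|)^\ell$. So \hyp{U} and \eqref{modV} give, with $\theta:=C\omega(2\rho)$,
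\[
\Ham^av\ge-\theta(1+f(\cdot,a))\ \text{ for all }a,\qquad|v-V|\le\theta(1+V).
\]
Put $\phi:=(v-\theta/q_0)/(1+\theta)$. Then
\[
(1+\theta)\Ham^a\phi=\Ham^av+\theta\,q(\cdot,a)/q_0+\theta f(\cdot,a)\ge0 .
\]
The subsolution $\phi^+$ is at most $C(1+V)$, so $\phi\le V$ by Theorem \ref{T:lower}. For small $\rho$ we also have $\phi\ge V-\varepsilon(1+V)$.

ii) Apply Dynkin's formula to $\phi_\varepsilon$ at $t\wedge\tau_R$. Let $R\to\infty$ and then $t\to\infty$. The terminal term is handled by $|\phi_\varepsilon|\le1+V$ and \eqref{cond}, and the integrals by monotone convergence. This gives
\[
J(X,\alpha)=\phi_\varepsilon(x)+\E\int_0^\infty e^{-\gamma_t}\,\Ham^{\alpha_t}\phi_\varepsilon(X_t)\dd t .
\]
Since $\phi_\varepsilon(x)\to V(x)$, the assertion follows. \qed

\subsection{Proof of Proposition \ref{P:C}}
It is enough to treat $\phi=w$. Put $w_k:=kw/(k+w)$. For $\psi=w$ and for $\psi=w_k$, uniformly in $k$, we have $|\nabla\psi|\le C\langle x\rangle^{p-1}$ and $\|\nabla^2\psi\|\le C\langle x\rangle^{p-2}$. By Young's inequality and \hyp{C}, for every $\varepsilon>0$,
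\begin{equation}\label{young}
\begin{split}
\Big|L^a\psi(x)-\int_{|y|>1}(\psi(x+y)-\psi(x))\nu(\mathrm dy)\Big|
&\le C\big(|b(a)|\langle x\rangle^{p-1}+s(a)\langle x\rangle^{p-2}\big)\\
&\le\varepsilon w(x)+C_\varepsilon(1+f(x,a)).
\end{split}
\end{equation}

Take a pair in $\mathcal A_x$ with finite cost $J$. We first show that
\[
\Gamma_t:=\int_t^\infty e^{-\gamma_s}\big(w(X_s)+f(X_s,\alpha_s)\big)\dd s
\]
satisfies $\E\Gamma_0<\infty$. Under (C2) this is immediate. Under (C1), combine \eqref{young} with $w(x+y)\le(1+\varepsilon)w(x)+C_\varepsilon|y|^p$ to obtain
\[
L^aw\le\tfrac12q_0w+C(1+f(\cdot,a)).
\]
Dynkin's formula then gives $\frac12q_0\,\E\int_0^{\tau_R}e^{-\gamma_s}w(X_s)\dd s\le w(x)+C(1+J)$, and we let $R\to\infty$.

Next, \eqref{young} and $0\le w_k\le w$ give $L^aw_k-q(\cdot,a)w_k\ge-C_1(w+f(\cdot,a))$, with $C_1$ independent of $k$. Hence
\[
e^{-\gamma_t}w_k(X_t)+C_1(\Gamma_0-\Gamma_t)
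\]
is a nonnegative local submartingale. It is dominated by the integrable variable $k+C_1\Gamma_0$ and converges to $C_1\Gamma_0$. Optional sampling, followed by $k\to\infty$, yields
\[
e^{-\gamma_\tau}w(X_\tau)\le C_1\,\E[\Gamma_\tau\,|\,\F_\tau]
\]
for every bounded stopping time $\tau$. Since $\Gamma_\tau\le\Gamma_0$ and $\E\Gamma_t\to0$, both \hyp{UI} and \hyp{TC} follow. \qed

\end{document}
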